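\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\Enc}{\mathsf{E}}
\newcommand{\Dec}{\mathsf{D}}

\title{The Complexity of Wasserstein Distributionally Robust Nash Equilibrium
Seeking: A Trichotomy in the Wasserstein Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

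\begin{abstract}
Agents in a strongly monotone game hedge against order-$p$ Wasserstein balls with
private samples and radii. We determine how hard it is to reach Nash gap $\delta$
when the radii are enforced as constraints. For small radii, and costs that are
concave and nondegenerate in the uncertainty, there are three cases. If $1<p\le2$,
decentralized gradient play converges linearly. If $p=1$, the logarithm of the
optimal number of queries is $(\sum_i\eps_i)^2/\delta$, up to logarithmic factors,
where $\eps_i$ are the radii. If $p>2$, there is a positive accuracy floor, which we
determine up to constants. Below it, the number of queries is exponential in the
dimension. For $p\notin(1,2]$ the problem is PPAD-hard at every positive radius,
even for two agents with quadratic costs.
\end{abstract}

\noindent\emph{Keywords:} Distributionally robust games, Wasserstein ambiguity sets,
Nash equilibrium seeking, Lagrangian methods, query complexity.

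\section{Introduction}

\subsection{Motivation}

Strong monotonicity is the usual reason why a Nash equilibrium of a large
multi-agent system can be computed: the equilibrium is unique, and gradient play
finds it at a linear rate. When costs are estimated from data, each agent may also
want protection against errors in its estimate. Wasserstein distributionally robust
optimization provides it by minimizing the worst expected cost over a ball around
the empirical distribution \citep{EK}. The radius is what carries the guarantee,
since the robust cost bounds the true cost whenever the ball contains the true
distribution. For one decision maker, this protection preserves convexity. In a game,
every agent faces its own worst-case distribution, which moves with the decisions of
the others, and monotonicity can be lost. It is then unclear whether a
distributionally robust Nash equilibrium (DRNE) can still be computed.

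For order-2 balls and quadratic-bilinear costs, \citet{PBG} derive a variational
inequality, show that it can be nonmonotone, and observe convergence numerically.
\citet{AFJ} analyze gradient descent-ascent on a variational formulation under
additional assumptions. For order-1 balls, \citet{PFG} prove linear convergence,
obtaining strong monotonicity from separable costs or from the assumption that
worst-case distributions are Lipschitz in the decisions. They point out that this
assumption can be restrictive. Our starting point is the work of \citet{Wang}.
Following \citet{Sinha}, they replace each radius constraint by a fixed penalty and
prove that the resulting game is strongly monotone if the penalties are large.
They remark that suitable penalties would recover a DRNE of the original game, but
leave open how to find them. On the negative side, \citet{GS} prove
PPAD-completeness for finite games with coherent risk measures, and give a
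quasi-polynomial approximation scheme. That hardness is inherited from the nominal
finite game, so it does not tell us whether robustness makes an easy game hard.

\subsection{Main contributions}

We treat the original, radius-constrained game under the concavity, Lipschitz and
monotonicity conditions of \citet{Wang}, with a Lipschitz pseudo-gradient and a lower
bound $\sigma>0$ on the Lagrange multipliers. Let $\eps$ be the Euclidean norm of the
vector of radii, $\bar\eps$ their sum, and $n$ the dimension of a decision. In the
units of Section~\ref{sec:problem}, and for small $\theta=\eps/\sigma$, the results
are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Order & Queries to reach Nash gap $\delta$\\
\midrule
$p=1$ & $\exp\big(\widetilde\Theta(\bar\eps^{\,2}/\delta)\big)$\\[2pt]
$1<p\le2$ & $O(\log(1/\delta))$\\[2pt]
$2<p\le\infty$ & $O(\log(1/\delta))$ down to
$\delta\asymp_p\eps^2\theta^{2/(p-2)}$, and $2^{\Omega(n)}$ below\\
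\bottomrule
\end{tabular}
\end{center}

\begin{enumerate}
\item \textbf{Convergence to the DRNE of the original game:}
For $1<p\le2$ and $\theta\le(p-1)/16$, the DRNE is unique and gradient play
converges to it linearly from any initial point. No data are shared, and no
regularity of worst-case distributions is assumed. For $p>2$, the same method reaches
the floor in the table (Theorem~\ref{thm:gp}).

\item \textbf{A near-optimal Lagrangian scheme for $p=1$:}
Order-1 worst-case distributions can jump. We embed the game in a family of strongly
monotone Lagrangian games, with one penalty per sample. We then compress the
equilibria of this family into $\widetilde O(\bar\eps^{\,2}/\delta)$ parameters and
solve a fixed-point problem in those parameters. The scheme works for all
$p\in[1,2]$ and $\theta\le1/2$ (Theorem~\ref{thm:scheme}).

\item \textbf{Matching lower bounds:}
The lower bounds in the table hold for every number of agents $N\ge2$ and every
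vector of positive radii. Once $\theta$ exceeds an absolute constant, no
subexponential method improves the worst-case gap of the nominal equilibrium by more
than a constant factor, for any $p$ (Theorem~\ref{thm:lower}). For $p\notin(1,2]$,
explicit quadratic games are PPAD-hard (Theorem~\ref{thm:ppad}).
\end{enumerate}

The proofs use several known ideas. The stability of maximizers over uniformly convex
sets goes back at least to \citet{LP}. Maurey's sampling argument \citep{Pisier} was
applied to equilibrium computation by \citet{Barman}. The encoder and decoder in
Section~\ref{sec:scheme} are those of \citet{CDPW}. Our hard games are imitation
games in the sense of \citet{MT}, and the underlying hard problems are due to
\citet{Rub} and \citet{CDT}. In our games, the incentive that creates the hardness
comes entirely from the ambiguity. Their design is guided by the first-order
expansion of the robust cost in the radius \citep{BDOW}.

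\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ agents. Agent $i$ chooses $x_i$ in a nonempty compact convex set
$X_i\subset\R^n$ and pays $f_i(x,\xi_i)$. Here $x\in X=\prod_iX_i$, and $\xi_i$ lies
in a closed convex set $\Xi_i\subseteq\R^m$. The agent holds samples
$\xi_i^1,\dots,\xi_i^{K_i}\in\Xi_i$, with empirical distribution
$\hat{\mathbb P}_i$, and a radius $\eps_i>0$. We write
\[
K=\sum_iK_i,\qquad \eps=\Big(\sum_i\eps_i^2\Big)^{1/2},\qquad
\bar\eps=\sum_i\eps_i .
\]
The norm $\|\cdot\|$ is Euclidean, $P_Y$ is the projection onto $Y$, and $P=P_X$.
For $p\in[1,\infty]$, the distance $W_p$ between two distributions on $\Xi_i$ is the
least $L^p$ norm of $\|\xi-\xi'\|$ over their couplings. Put
\[
R_i(x,t)=\sup\big\{\mathbb E_{\mathbb Q}[f_i(x,\xi_i)]:
W_p(\mathbb Q,\hat{\mathbb P}_i)\le t\big\},\qquad R_i(x)=R_i(x,\eps_i).
\]
The distributionally robust game is
\begin{equation}
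\forall i:\quad\min_{x_i\in X_i}R_i(x_i,x_{-i}).\tag{G}
\end{equation}

\begin{definition}
The Nash gap of $x\in X$ is
\[
\gap(x)=\sum_{i}\Big[R_i(x)-\min_{y_i\in X_i}R_i(y_i,x_{-i})\Big].
\]
The point $x$ is a $\delta$-DRNE if $\gap(x)\le\delta$, and a DRNE if $\gap(x)=0$.
\hfill$\square$
\end{definition}

\begin{assumption}\label{as:reg}
For every $i$, the functions $f_i$, $\nabla_{x_i}f_i$ and $\nabla_{\xi_i}f_i$ are
continuous, and:
\begin{enumerate}[label=\alph*)]
\item $f_i$ is concave in $\xi_i$.
\item $\nabla_{\xi_i}f_i$ is $L$-Lipschitz in $x$, and $\nabla_{x_i}f_i$ is
$L$-Lipschitz in $\xi_i$.
\item For all $\xi_1,\dots,\xi_N$, the map
$x\mapsto\col(\nabla_{x_j}f_j(x,\xi_j))_{j=1}^N$ is $\mu$-strongly monotone and
$\ell\mu$-Lipschitz. \hfill$\square$
\end{enumerate}
\end{assumption}

Dividing the costs by $\mu$ and multiplying the uncertainties and radii by $L/\mu$,
we may take $\mu=L=1$. We do so throughout.

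A displacement $u_i=(u_{ik})_{k\le K_i}$ of the samples is \emph{admissible} if
$\xi_i^k+u_{ik}\in\Xi_i$ for all $k$. Define
\[
|u_i|_p=\Big(\frac1{K_i}\sum_k\|u_{ik}\|^p\Big)^{1/p},\qquad
\bar f_i(x,u_i)=\frac1{K_i}\sum_kf_i(x,\xi_i^k+u_{ik}),
\]
with the maximum for $p=\infty$, and $F(x,u)=\col(\nabla_{x_i}\bar f_i(x,u_i))_i$.
Note that $|u_i|_1\le|u_i|_p$. Averaging Assumption~\ref{as:reg} over the samples
shows that $F(\cdot,u)$ is $1$-strongly monotone and $\ell$-Lipschitz. In particular,
$\bar f_i$ is $1$-strongly convex in $x_i$. It also gives
\begin{align}
\|F(x,u)-F(x,u')\|^2&\le\sum_i|u_i-u_i'|_1^2,\label{eq:Fu}\\
\bar f_i(x,u_i)-\bar f_i(x,u_i')&\le\bar f_i(y,u_i)-\bar f_i(y,u_i')
+\|x-y\|\,|u_i-u_i'|_1 .\label{eq:cross}
\end{align}

Let $\mathcal U_i$ be the compact convex set of admissible $u_i$ with
$|u_i|_p\le\eps_i$, and let $\mathcal U_i^*(x)$ be the set of maximizers of
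$\bar f_i(x,\cdot)$ on $\mathcal U_i$. Their products over $i$ are $\mathcal U$ and
$\mathcal U^*(x)$. A point $x\in X$ solves $\VI(T,X)$ if
$\langle T(x),y-x\rangle\ge0$ for all $y\in X$. The \emph{nominal equilibrium}
$\hat x$ is the solution of $\VI(F(\cdot,0),X)$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:reg}, the following hold.
\begin{enumerate}[label=\alph*)]
\item $R_i(x,t)$ is the maximum of $\bar f_i(x,u_i)$ over admissible $u_i$ with
$|u_i|_p\le t$. It is concave in $t$.
\item A DRNE exists, and every DRNE $x^*$ solves $\VI(F(\cdot,u^*),X)$ for some
$u^*\in\mathcal U^*(x^*)$.
\item If $u\in\mathcal U$ and $x$ solves $\VI(F(\cdot,u),X)$, then
$\|x-\hat x\|\le\eps$.
\item Let $x,x'\in X$ and $u\in\mathcal U^*(x')$. If $\langle g,y-x\rangle\ge0$ for
all $y\in X$, then
\[
\gap(x)\le\tfrac12\|F(x,u)-g\|^2+2\bar\eps\,\|x-x'\| .
\]
In particular, $\gap(\hat x)\le\eps^2/2$. \hfill$\square$
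\end{enumerate}
\end{lemma}

\emph{Proof:} a) This is the standard reduction for concave costs. Given a coupling
of $\mathbb Q$ and $\hat{\mathbb P}_i$, replace the conditional law attached to each
sample by its mean. By Jensen's inequality, the expected cost does not decrease and
the transport cost does not increase. Concavity in $t$ follows by averaging
maximizers.

b) Each $R_i$ is continuous, and convex in $x_i$, so Kakutani's theorem gives a DRNE.
By the minimax theorem, each best response $x_i^*$ is part of a saddle point
$(x_i^*,u_i^*)$ of $\bar f_i(\cdot,x_{-i}^*,\cdot)$ on $X_i\times\mathcal U_i$.

c) Strong monotonicity and the two variational inequalities give
$\|x-\hat x\|^2\le\langle F(x,0)-F(x,u),x-\hat x\rangle$. Now apply \eqref{eq:Fu}.

d) Since $u_i$ is optimal at $x'$, inequality \eqref{eq:cross} gives
$R_i(x)\le\bar f_i(x,u_i)+2\eps_i\|x-x'\|$. For $y\in X$ we have
$R_i(y_i,x_{-i})\ge\bar f_i(y_i,x_{-i},u_i)$, so strong convexity gives
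\begin{align*}
\sum_i\big[\bar f_i(x,u_i)-R_i(y_i,x_{-i})\big]
&\le\langle F(x,u),x-y\rangle-\tfrac12\|x-y\|^2\\
&\le\langle F(x,u)-g,x-y\rangle-\tfrac12\|x-y\|^2\le\tfrac12\|F(x,u)-g\|^2 .
\end{align*}
For the last claim take $x=x'=\hat x$ and $g=F(\hat x,0)$. \hfill$\blacksquare$

\medskip
Thus ignoring the ambiguity already achieves a gap of $\eps^2/2$, and the question is
how far below $\eps^2$ one can go. The answer involves the Lagrange multipliers of
the radius constraints, which are the supergradients of $R_i(x,\cdot)$ at $\eps_i$.

\begin{assumption}\label{as:mult}
There is $\sigma>0$ such that, for every $i$ and every $x\in X$ with
$\|x-\hat x\|\le2\eps$, the function $R_i(x,\cdot)$ has a supergradient
$\lambda_i\ge\sigma$ at $\eps_i$. \hfill$\square$
\end{assumption}

We set $\theta=\eps/\sigma$, which is $L^2\eps/(\mu\sigma)$ in the original units.
For $x$ and $\lambda_i$ as in Assumption~\ref{as:mult}, and
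$u_i\in\mathcal U_i^*(x)$, Lemma~\ref{lem:basic}a) gives
\begin{equation}\label{eq:lag}
\bar f_i(x,w)\le\bar f_i(x,u_i)+\lambda_i(|w|_p-\eps_i)
\quad\text{for all admissible }w .
\end{equation}
Taking $w=u_i$ shows that $|u_i|_p=\eps_i$.

\begin{remark}
Assumption~\ref{as:mult} can be checked on the nominal game. Suppose that
$\Xi_i=\R^m$ and that $\nabla_{\xi_i}f_i$ is $L'$-Lipschitz in $\xi_i$. In
\eqref{eq:lag}, move every displaced sample the same small distance along its
gradient. This gives
\[
\lambda_i\ge\frac1{K_i}\sum_k\|\nabla_{\xi_i}f_i(x,\xi_i^k+u_{ik})\|
\ge\frac1{K_i}\sum_k\|\nabla_{\xi_i}f_i(\hat x,\xi_i^k)\|-(2+L')\eps .
\]
So if each agent has a sample with $\nabla_{\xi_i}f_i(\hat x,\xi_i^k)\ne0$, the
assumption holds for all small radii, and $\theta=O(\eps)$.
\end{remark}

Algorithms know the sets, the samples and the constants. A \emph{query} at $x\in X$
returns the functions $f_i(x,\cdot)$ and $\nabla_{x_i}f_i(x,\cdot)$ for all $i$.
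We therefore count rounds of play, and regard the concave maximizations over the
uncertainty as solved exactly. Let $D$ be the diameter of $X$ and $U$ the maximum of
$\|F\|$ on $X\times\mathcal U$. They enter the query bounds only through
\[
\Gamma=\log\big(2+(U+D)D/\delta\big).
\]
The letter $C$ denotes constants that depend only on $\ell$.

\section{Distributionally Robust Nash Equilibrium Seeking}

Assumptions~\ref{as:reg} and~\ref{as:mult} are in force throughout this section.

\subsection{Convergence Guarantees for Gradient Play}

In Algorithm~\ref{alg:gp}, each agent takes a gradient step against its current
worst-case distribution, using only its own cost, samples and radius. The robust
pseudo-gradient need not be monotone, so we compare each worst case with the one at
equilibrium. Let
\[
\omega(s)=
\begin{cases}
4s/((p-1)\sigma),&1<p\le2,\\
2\,(ps/\sigma)^{1/(p-1)},&2<p<\infty .
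\end{cases}
\]

\begin{algorithm}[t]
\caption{Gradient play with exact radii}\label{alg:gp}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in X$ and step size $\eta=1/\ell^2$.
\For{$t=0,1,\dots$ and every agent $i$ in parallel}
\State Choose any $u_i^t\in\mathcal U_i^*(x^t)$.
\State $x_i^{t+1}=P_{X_i}\big(x_i^t-\eta\nabla_{x_i}\bar f_i(x^t,u_i^t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stab}
Let $1<p<\infty$, and let $(x^*,u^*)$ be as in Lemma~\ref{lem:basic}b). For all
$x\in X$ and $u\in\mathcal U^*(x)$,
\[
\|F(x,u)-F(x,u^*)\|\le\eps\,\omega(\|x-x^*\|).\tag*{$\square$}
\]
\end{lemma}

\emph{Proof:} Fix $i$. Put $s=\|x-x^*\|$, $t=|u_i-u_i^*|_p/\eps_i$ and
$w=(u_i+u_i^*)/2$. By concavity, \eqref{eq:cross} and the optimality of $u_i$ at $x$,
\[
\bar f_i(x^*,w)-\bar f_i(x^*,u_i^*)
\ge\tfrac12\big[\bar f_i(x^*,u_i)-\bar f_i(x^*,u_i^*)\big]\ge-\tfrac12st\eps_i .
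\]
By Lemma~\ref{lem:basic}c), inequality \eqref{eq:lag} holds at $x^*$. Hence
$\sigma(1-|w|_p/\eps_i)\le st/2$. Uniform convexity of $L^p$
\citep{BCL,Clarkson} gives
\[
1-\frac{|w|_p}{\eps_i}\ge
\begin{cases}(p-1)t^2/8,&1<p\le2,\\ (t/2)^p/p,&2<p<\infty.\end{cases}
\]
These scalar inequalities apply to $|\cdot|_p$, because pairing with an independent
standard Gaussian vector embeds $\R^m$-valued $L^p$ isometrically, up to scale, in
scalar $L^p$. Combining the bounds gives $t\le\omega(s)$, and \eqref{eq:Fu} finishes
the proof. \hfill$\blacksquare$

\begin{theorem}\label{thm:gp}
Choose $h$ by any of the following rules that applies:
\begin{enumerate}[label=\alph*)]
\item $h=0$, if $1<p\le2$ and $\theta\le(p-1)/16$;
\item $h=14\,\eps\,(16\theta)^{1/(p-2)}$, if $2<p<\infty$;
\item $h=8\eps$, for any $p\in[1,\infty]$.
\end{enumerate}
Let $e_t=\max\{(1-\eta/4)^tD,\,h\}$. For every DRNE $x^*$, Algorithm~\ref{alg:gp}
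satisfies
\[
\|x^t-x^*\|\le e_t,\qquad\gap(x^{t+1})\le11\,\ell^4e_t^2 .
\]
Thus $C\Gamma$ queries give a $\delta$-DRNE for every positive
$\delta\ge11\ell^4h^2$. In case a), the DRNE is unique. \hfill$\square$
\end{theorem}

\emph{Proof:} We first check that, for $u\in\mathcal U^*(x)$,
\begin{equation}\label{eq:quarter}
\|F(x,u)-F(x,u^*)\|\le\tfrac14\max\{\|x-x^*\|,h\}.
\end{equation}
Case a) follows from Lemma~\ref{lem:stab}, and case c) from \eqref{eq:Fu}. In case
b), $\omega(s)$ increases and $\omega(s)/s$ decreases. So
$\eps\omega(s)\le\frac14\max\{s,s_0\}$, where $s_0=8\eps(8p\theta)^{1/(p-2)}$ solves
$\eps\omega(s_0)=s_0/4$. Since $(p/2)^{1/(p-2)}\le\sqrt e$, we have $s_0\le h$.

The map $I-\eta F(\cdot,u^*)$ has Lipschitz constant at most
$(1-2\eta+\eta^2\ell^2)^{1/2}\le1-\eta/2$, and $x^*=P(x^*-\eta F(x^*,u^*))$. If
$\|x^t-x^*\|\le e_t$, then \eqref{eq:quarter} gives
\[
\|x^{t+1}-x^*\|\le(1-\eta/2)e_t+\eta e_t/4\le e_{t+1}.
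\]
The first bound follows by induction. If $h=0$, the same sequence converges to every
DRNE, which proves uniqueness.

The vector $g=F(x^t,u^t)+(x^{t+1}-x^t)/\eta$ satisfies
$\langle g,y-x^{t+1}\rangle\ge0$ on $X$. Both $F(x^t,u^t)$ and $F(x^{t+1},u^{t+1})$
lie within $(\ell+\frac14)e_t$ of $F(x^*,u^*)$. Therefore
\[
\|F(x^{t+1},u^{t+1})-g\|\le(2\ell+\tfrac12+2\ell^2)e_t\le\tfrac92\ell^2e_t ,
\]
and Lemma~\ref{lem:basic}d) gives the second bound. \hfill$\blacksquare$

\subsection{A Family of Strongly Monotone Lagrangian Games}

For $p=1$, a small change in $x$ can move the whole transport budget from one sample
to another. This instability disappears once the budget of each sample is fixed.
For the rest of the section, let $1\le p\le2$ and $\theta\le1/2$.

For a budget $s>0$, define the penalty $\nu_i(s)=\sigma\eps_i^{1-p}s^{p-2}$ and
\begin{equation}\label{eq:v}
v_{ik}(x,s)=\argmax_{\|v\|\le s,\ \xi_i^k+v\in\Xi_i}
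\Big[f_i(x,\xi_i^k+v)-\frac{\nu_i(s)}2\|v\|^2\Big],\qquad v_{ik}(x,0)=0 .
\end{equation}
This is the inner problem of \citet{Wang}, with a separate penalty and a cap for each
sample. Let $\mathcal A$ be the set of \emph{allocations} $\rho=(\rho_{ik})\ge0$ with
$|\rho_i|_p\le\eps_i$ for all $i$. For $\rho\in\mathcal A$, put
\[
v(x,\rho)=(v_{ik}(x,\rho_{ik}))_{i,k}\in\mathcal U,\qquad F_\rho(x)=F(x,v(x,\rho)).
\]
For $u\in\mathcal U$, write $\rho(u)=(\|u_{ik}\|)_{i,k}\in\mathcal A$.

\begin{proposition}\label{prop:family}
The map $(x,\rho)\mapsto F_\rho(x)$ is continuous, and:
\begin{enumerate}[label=\alph*)]
\item Every $F_\rho$ is $\frac12$-strongly monotone and $2\ell$-Lipschitz.
\item If $\|x-\hat x\|\le2\eps$ and $u\in\mathcal U^*(x)$, then $v(x,\rho(u))=u$.
\hfill$\square$
\end{enumerate}
\end{proposition}

\emph{Proof:} The maximizer in \eqref{eq:v} is unique. It is continuous for $s>0$ by
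Berge's theorem, and at $s=0$ because $\|v_{ik}(x,s)\|\le s$.

a) Adding the optimality conditions of \eqref{eq:v} at $x$ and $y$, and using
concavity, gives $\|v_{ik}(x,s)-v_{ik}(y,s)\|\le\|x-y\|/\nu_i(s)$. Since
$0\le2-p\le1$, Jensen's inequality gives
\[
\frac1{K_i}\sum_{k:\,\rho_{ik}>0}\frac1{\nu_i(\rho_{ik})}
=\frac{\eps_i^{p-1}}{\sigma K_i}\sum_{k:\,\rho_{ik}>0}\rho_{ik}^{2-p}
\le\frac{\eps_i}\sigma .
\]
By \eqref{eq:Fu}, $\|F(y,v(x,\rho))-F(y,v(y,\rho))\|\le\theta\|x-y\|$. So $F_\rho$ is
$(1-\theta)$-strongly monotone and $(\ell+\theta)$-Lipschitz.

b) Let $s=\|u_{ik}\|$. The case $s=0$ is trivial, so let $s>0$. By \eqref{eq:lag},
$u_i$ maximizes $\bar f_i(x,\cdot)-\lambda_i|\cdot|_p$ over admissible displacements,
and $|u_i|_p=\eps_i$. With $g=\nabla_{\xi_i}f_i(x,\xi_i^k+u_{ik})$, optimality in the
$k$th block reads
\[
\big\langle g-(\lambda_i/\sigma)\nu_i(s)u_{ik},\,v-u_{ik}\big\rangle\le0
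\quad\text{whenever }\xi_i^k+v\in\Xi_i .
\]
If also $\|v\|\le s$, then $\langle u_{ik},v-u_{ik}\rangle\le0$. The inequality then
remains true with $\lambda_i/\sigma\ge1$ replaced by $1$. This is the optimality
condition of \eqref{eq:v}. \hfill$\blacksquare$

\medskip
The family has $K$ parameters. At a given point, however, its values can be covered
by a list whose logarithmic size depends on $K$ only through $\log K$.

\begin{lemma}\label{lem:list}
Let $M\ge1$ be an integer and $r=3\bar\eps/\sqrt M$. One query at $x$ determines a
set $\mathcal L(x)$ of at most $(3MK^3)^M$ vectors such that
$\dist(F_\rho(x),\mathcal L(x))\le r$ for all $\rho\in\mathcal A$. \hfill$\square$
\end{lemma}

\emph{Proof:} Fix $i,k$ and consider the curve
$\{v_{ik}(x,s):0\le s\le K_i\eps_i\}$, which contains $v_{ik}(x,\rho_{ik})$ for every
allocation. For $s>0$, the constraint $\|v\|^2\le s^2$ has a Lagrange multiplier,
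since $v=0$ is strictly feasible. Hence $v_{ik}(x,s)$ maximizes
$f_i(x,\xi_i^k+v)-\frac t2\|v\|^2$ over $\Xi_i-\xi_i^k$ for some $t>0$. For two such
points $v,v'$, with parameters $t,t'$, optimality and concavity give
\[
0\ge2\langle tv-t'v',v-v'\rangle=(t+t')\|v-v'\|^2+(t-t')(\|v\|^2-\|v'\|^2).
\]
Thus $\|v-v'\|^2\le\big|\|v\|^2-\|v'\|^2\big|$, which is also true if one point is
$0$. Group the points of the curve by the value of
$\lfloor M\|v\|^2/\eps_i^2\rfloor$. There are at most $MK_i^2+1$ groups, each of
diameter at most $\eps_i/\sqrt M$. Choose one representative from each.

To each nonzero representative $\tilde v$, associate the vector in $\R^{Nn}$ whose
$i$th block is
\[
\frac{2\bar\eps}{\|\tilde v\|}
\big[\nabla_{x_i}f_i(x,\xi_i^k+\tilde v)-\nabla_{x_i}f_i(x,\xi_i^k)\big]
\]
and whose other blocks vanish. Call these vectors, over all $i,k$ and together with
$0$, \emph{atoms}. There are at most $3MK^3$ atoms, each of norm at most $2\bar\eps$.
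Let $\mathcal L(x)$ consist of all sums of $F(x,0)$ and an average of $M$ atoms, with
repetitions allowed.

Given $\rho$, replace each $v_{ik}(x,\rho_{ik})$ by its representative
$\tilde v_{ik}$. By \eqref{eq:Fu}, this changes $F_\rho(x)$ by at most
$\eps/\sqrt M$. Moreover $|\tilde v_i|_1\le2\eps_i$, so the weights
$\|\tilde v_{ik}\|/(2\bar\eps K_i)$ sum to at most one. Hence
$F(x,\tilde v)-F(x,0)$ is a convex combination of atoms. The average of $M$
independent atoms drawn from this combination has mean squared error at most
$4\bar\eps^{\,2}/M$. Some average therefore has error at most $2\bar\eps/\sqrt M$,
and $\eps\le\bar\eps$ completes the proof. \hfill$\blacksquare$

\subsection{Approximation Guarantees for the Lagrangian Scheme}\label{sec:scheme}

Let $\tau=1/(8\ell^2)$ and $\Psi_\rho(z)=Pz-\tau F_\rho(Pz)$ for $z\in\R^{Nn}$. By
Proposition~\ref{prop:family}a), $\Psi_\rho$ is a contraction with factor
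$(1-\tau+4\ell^2\tau^2)^{1/2}\le1-\tau/4$. Its fixed point $z_\rho$ is therefore
continuous in $\rho$. The point $x_\rho=Pz_\rho$ solves $\VI(F_\rho,X)$, and the zero
allocation gives $Pz_0=\hat x$. We have
\begin{equation}\label{eq:loc}
\|x_\rho-\hat x\|\le\eps,\qquad\|z_\rho-z_0\|\le2\eps .
\end{equation}
The first bound is Lemma~\ref{lem:basic}c). The second follows because $I-\tau F_0$
is nonexpansive and $\|F_\rho(x_\rho)-F_0(x_\rho)\|\le\eps$.

We use two classical results. First, any finite Euclidean set $\mathcal T$ has a map
$\Enc$ into $\R^d$, with $d=O(\log(2|\mathcal T|))$, such that
\begin{equation}\label{eq:JL}
\tfrac12\|z-z'\|\le\|\Enc z-\Enc z'\|\le\|z-z'\|,\qquad z,z'\in\mathcal T
\end{equation}
\citep{JL}. Second, a Lipschitz map from a subset of one Euclidean space into another
extends to the whole space with the same constant \citep{Kir}.

Algorithm~\ref{alg:scheme} builds a net of precision $O(r)$ for all the points
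$z_\rho$. Since robust costs can have kinks, being within $O(r)$ of a DRNE does not
guarantee a gap of order $r^2$. The algorithm therefore searches a low-dimensional
surface through the net. We will show that this surface contains a point that nearly
solves the game defined by its own \emph{exact} worst case.

\begin{algorithm}[t]
\caption{Compressed Lagrangian search}\label{alg:scheme}
\begin{algorithmic}[1]
\State \textbf{Input:} $\delta\le\eps^2$. Set
$M=\lceil10^4\bar\eps^{\,2}/(\tau^2\delta)\rceil$ and $T=\lceil(2/\tau)\ln M\rceil$.
\State Iterate $\Psi_0$ from a point of $X$ to obtain $\hat z$ with
$\|\hat z-z_0\|\le\eps$. Set $\mathcal T_0=\{\hat z\}$.
\For{$t=0,\dots,T-1$}
\State $\mathcal T_{t+1}=\{Pz-\tau g:\ z\in\mathcal T_t,\ g\in\mathcal L(Pz)\}$
\EndFor
\State Choose $\Enc$ as in \eqref{eq:JL} for $\mathcal T=\bigcup_t\mathcal T_t$.
Extend its inverse to a $2$-Lipschitz map $\Dec:\R^d\to\R^{Nn}$.
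\State Choose an $(\eps/M)$-net $\mathcal W$ of the ball of radius $3\eps$ about
$\Enc\hat z$, with $|\mathcal W|\le(1+6M)^d$.
\State For each $w\in\mathcal W$, estimate $\gap(P\Dec w)$ to within $\delta/4$.
\State \textbf{Output:} The point $P\Dec w$ with the smallest estimate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Let $1\le p\le2$, $\theta\le1/2$ and $0<\delta\le\eps^2$, and put
$H=\bar\eps^{\,2}/\delta$. Algorithm~\ref{alg:scheme} returns a $\delta$-DRNE using
at most
\[
n\,\Gamma\,(2KH)^{CH\log^2(2H)}
\]
queries. \hfill$\square$
\end{theorem}

\emph{Proof:} Let $r=3\bar\eps/\sqrt M$. The choice of $M$ gives
$15r\le\sqrt\delta\le\eps$.

\emph{Step 1: compression.} Fix $\rho\in\mathcal A$. By Lemma~\ref{lem:list}, every
$z\in\mathcal T_t$ produces a point of $\mathcal T_{t+1}$ within $\tau r$ of
$\Psi_\rho(z)$. Hence
\[
\dist(z_\rho,\mathcal T_{t+1})\le(1-\tau/4)\dist(z_\rho,\mathcal T_t)+\tau r .
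\]
By \eqref{eq:loc}, $\|z_\rho-\hat z\|\le3\eps$, so
$\dist(z_\rho,\mathcal T)\le3\eps/\sqrt M+4r\le5r$. Extend $\Enc$ to a $1$-Lipschitz
map on $\R^{Nn}$. The map $\Dec\Enc$ is $2$-Lipschitz and fixes $\mathcal T$
pointwise. Consequently
\begin{equation}\label{eq:auto}
\|\Dec\Enc z_\rho-z_\rho\|\le15r,\qquad\|\Enc z_\rho-\Enc\hat z\|\le3\eps
\qquad\text{for all }\rho\in\mathcal A .
\end{equation}

\emph{Step 2: a fixed point.} The correspondence
\[
u\longmapsto\mathcal U^*\big(P\Dec\Enc z_{\rho(u)}\big)
\]
from $\mathcal U$ to itself has a closed graph and nonempty convex values. By
Kakutani's theorem it has a fixed point $u$. Put $\rho=\rho(u)$,
$z=\Dec\Enc z_\rho$ and $x=Pz$, so that $u\in\mathcal U^*(x)$. By \eqref{eq:loc} and
\eqref{eq:auto}, $\|x-\hat x\|\le\eps+15r\le2\eps$.
Proposition~\ref{prop:family}b) now gives $F(x,u)=F_\rho(x)$. Therefore
\begin{equation}\label{eq:res}
\Big\|F(x,u)-\frac{x-z}\tau\Big\|=\frac{\|z-\Psi_\rho(z)\|}\tau
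\le\frac{2\|z-z_\rho\|}\tau\le\frac{30r}\tau .
\end{equation}

\emph{Step 3: rounding.} By \eqref{eq:auto}, some $w\in\mathcal W$ is within
$\eps/M$ of $\Enc z_\rho$. Let $z'=\Dec w$, $x'=Pz'$ and $g=(x'-z')/\tau$. Then
$\|z'-z\|\le2\eps/M\le r$, and $\langle g,y-x'\rangle\ge0$ for all $y\in X$. The maps
$P$ and $I-P$ are nonexpansive and $\ell\le1/\tau$, so \eqref{eq:res} gives
$\|F(x',u)-g\|\le32r/\tau$. By Lemma~\ref{lem:basic}d), with the roles of $x$ and
$x'$ exchanged,
\[
\gap(x')\le\frac{512r^2}{\tau^2}+\frac{4\bar\eps\eps}M
\le\frac{5000\,\bar\eps^{\,2}}{\tau^2M}\le\frac\delta2 .
\]
The output therefore has gap at most $\delta$.

\emph{Step 4: counting.} Computing $\hat z$ takes at most $C\Gamma$ queries, and
building $\mathcal T$ takes at most $|\mathcal T|$. To estimate a gap, we minimize
each convex function $R_i(\cdot,x_{-i})$ to accuracy $\delta/(4N)$. A query gives its
value and a subgradient, and its oscillation is at most $UD$. The center-of-gravity
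method thus needs $O(n\log(2+NUD/\delta))$ queries per agent
\citep[Theorem~2.1]{Bubeck}. Finally,
\[
\log|\mathcal T|=O\big(TM\log(3MK^3)\big),\qquad
\log|\mathcal W|=O\big(\log(2|\mathcal T|)\log M\big).
\]
The claim follows from $M\le CH$, $T\le C\log(2H)$ and $N\le K$.
\hfill$\blacksquare$

\section{Lower Bounds}

\subsection{Encoding Fixed Points in the Ambiguity}\label{sec:encode}

Fix $p$, $\sigma>0$ and positive radii, numbered so that $\eps_N$ is smallest. Let
$q$ be the conjugate exponent of $p$, and let $B=[0,n^{-1/2}]^n$. Suppose we are
given a nonempty closed convex set $Y\subseteq B$, a $\Lambda$-Lipschitz map
$S:Y\to B$ and $\kappa\in(0,1)$. We encode the problem
\begin{equation}\label{eq:fp}
\text{find }y\in Y\text{ with }\|y-P_YS(y)\|\le\kappa .
\end{equation}

The construction has four parameters, which are chosen below:
\begin{itemize}
\item a scale $r>0$;
\item a switch $\chi\in\{0,1\}$;
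\item nonnegative diagonal matrices $J_1,\dots,J_{N-1}$ with $\sum_iJ_i^2=I$;
\item vectors $a_1,\dots,a_{K_0}\in\R\times\R^n$ whose $\R^n$-components sum to zero.
\end{itemize}
Let $X_i=rJ_iB$ for $i<N$, and $X_N=rY$. With $\beta=1/(2+2\Lambda)$, define
\[
w=\sum_{i<N}J_ix_i,\quad \Delta_i=x_i-rJ_iS(x_N/r),\quad
\Delta=\sum_{i<N}J_i\Delta_i=w-rS(x_N/r),
\]
and $z_i=\beta(\Delta_i+\chi\Delta)$. Each agent's uncertainty is a vector
$\xi=(\xi_0,\zeta)\in\Xi_i=\R\times\R^n$, and the costs are
\begin{equation}\label{eq:hard}
f_i=\|x_i\|^2+\langle\zeta,z_i\rangle-\frac\gamma2\|\xi\|^2\quad(i<N),\qquad
f_N=\|x_N-w\|^2+\sigma\xi_0 ,
\end{equation}
where $0<\gamma\le\min\{\sigma\eps/2,r^2\}/(K_0\eps)^2$. Agent $i<N$ has the samples
$-a_k/\gamma$, and agent $N$ has the single sample $0$. A query to this game requires
one evaluation of $S$. The nominal game does not depend on $S$ at all.

The ambiguity acts through the convex function
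\[
\Phi(z)=\big|(a_k+(0,z))_{k\le K_0}\big|_q .
\]
Call the parameters \emph{valid} if $\Phi\ge2\sigma$ everywhere and the following
holds. Whenever $x\in X$ has $\|\Delta\|>\kappa r/2$, there are $x_i'\in X_i$ with
\begin{equation}\label{eq:gain}
\sum_{i<N}\eps_i\big[\Phi(z_i(x))-\Phi(z_i(x_i',x_{-i}))\big]\ge3r^2 .
\end{equation}

\begin{proposition}\label{prop:red}
For valid parameters, the game \eqref{eq:hard} satisfies Assumption~\ref{as:reg} with
$\mu=L=1$ and $\ell=4$, and Assumption~\ref{as:mult} with the given $\sigma$. If
$\gap(x)\le\kappa^2r^2/4$, then $y=x_N/r$ solves \eqref{eq:fp}. \hfill$\square$
\end{proposition}

\emph{Proof:} The matrix $J=[J_1\ \cdots\ J_{N-1}]$ has norm one. So $\Delta_i$ and
$\Delta$ are $(1+\Lambda)$-Lipschitz in $x$, and $z_i$ is $1$-Lipschitz. For $i<N$,
the gradient $\nabla_{x_i}f_i=2x_i+\beta(I+\chi J_i)\zeta$ is $1$-Lipschitz in $\xi$.
The pseudo-gradient has the constant Jacobian
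$2\left(\begin{smallmatrix}I&0\\-J&I\end{smallmatrix}\right)$, whose norm is at most
$4$ and whose symmetric part is at least $I$. This proves Assumption~\ref{as:reg}.

For $i<N$, expanding \eqref{eq:hard} gives, up to an additive constant that we drop,
\[
\bar f_i(x,u_i)=\|x_i\|^2+\frac1{K_0}\sum_k\langle a_k+(0,z_i),u_{ik}\rangle
-\frac\gamma2|u_i|_2^2 .
\]
By duality of the norms and $|u_i|_2\le K_0|u_i|_p$,
\begin{equation}\label{eq:expand}
-\tfrac12\gamma K_0^2t^2\le R_i(x,t)-\|x_i\|^2-t\,\Phi(z_i)\le0 .
\end{equation}
Every supergradient of $R_i(x,\cdot)$ at $\eps_i$ is at least
\[
\frac{R_i(x,2\eps_i)-R_i(x,\eps_i)}{\eps_i}\ge\Phi(z_i)-2\gamma K_0^2\eps_i\ge\sigma.
\]
Also $R_N(x,t)=\|x_N-w\|^2+\sigma t$. This proves Assumption~\ref{as:mult}, in fact
at every $x\in X$.

Now let $\gap(x)\le\kappa^2r^2/4$, and suppose that $\|\Delta\|>\kappa r/2$. The
deviations in \eqref{eq:gain} satisfy
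$\sum_{i<N}\|x_i'\|^2\le r^2\sum_i\operatorname{tr}(J_i^2)/n=r^2$. By
\eqref{eq:expand},
\[
\gap(x)\ge3r^2-r^2-\tfrac12\gamma K_0^2\eps^2>r^2 ,
\]
a contradiction. So $\|\Delta\|\le\kappa r/2$. The best response of agent $N$ is
$P_{rY}w$, and moving to it gains at least $\|x_N-P_{rY}w\|^2$. Hence
$\|x_N-P_{rY}w\|\le\kappa r/2$. Since $w=rS(y)+\Delta$ and projections are
nonexpansive, \eqref{eq:fp} follows. \hfill$\blacksquare$

\begin{lemma}\label{lem:param}
Let $b=\beta\kappa/2$ and $c_1=b^2/30$. Valid parameters, depending on $S$ only
through $\Lambda$, exist in each of the following cases.
\begin{enumerate}[label=\alph*)]
\item $p=1$ and $n\ge N$, with $K_0=2n$ and any
$r\le\beta\kappa^2\bar\eps/(48\sqrt n)$.
\item $2<p\le\infty$ and $c_1\theta\le4$, with $K_0=2$ and any
$r\le c_1\eps\,(c_1\theta/4)^{1/(p-2)}$.
\item Any $p$ and $c_1\theta\ge4$, with $K_0=1$ and $r=b\eps/12$. \hfill$\square$
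\end{enumerate}
\end{lemma}

\emph{Proof:} a) Take $\chi=0$. Partition the $n$ coordinates into $N-1$ possibly
empty blocks of sizes
\[
n_i\le\frac{2n\eps_i}{\sum_{j<N}\eps_j}\le\frac{4n\eps_i}{\bar\eps}.
\]
This is possible because the integer parts of the middle terms sum to at least
$2n-N\ge n$. Let $J_i$ project onto block $i$. Let the $a_k$ be the vectors
$(0,\pm2\sigma\mathbf e_j)$, where $\mathbf e_j$ runs over the standard basis of
$\R^n$. Then $\Phi(0)=2\sigma$ and $\Phi(z)\ge2\sigma+\|z\|_\infty$.

The feasible deviation $x_i'=x_i-\Delta_i$ makes $z_i$ vanish. The vector $\Delta_i$
is the restriction of $\Delta$ to block $i$, and $\|\Delta\|_\infty\le r/\sqrt n$.
Hence the left side of \eqref{eq:gain} is at least
\[
\beta\sum_{i<N}\eps_i\|\Delta_i\|_\infty\ge\frac{\beta\bar\eps}{4n}\|\Delta\|_1
\ge\frac{\beta\bar\eps}{4r\sqrt n}\|\Delta\|^2
\ge\frac{\beta\kappa^2\bar\eps\,r}{16\sqrt n}\ge3r^2 .
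\]

For b) and c), take $\chi=1$ and $J_i=\alpha_iI$, where $\alpha_i=\eps_i/\eps'$ and
$\eps'=(\sum_{i<N}\eps_i^2)^{1/2}\ge\eps/2$. The deviation
$x_i'=x_i-\Delta_i/(1+\alpha_i)$ is feasible by convexity. It changes $z_i$ from
$\beta(\Delta_i+\Delta)$ to $\beta\Delta$, with both expressions evaluated at $x$.
Let $g\in\partial\Phi(\beta\Delta)$. The left side of \eqref{eq:gain} is at least
\begin{equation}\label{eq:common}
\sum_{i<N}\eps_i\langle g,\beta\Delta_i\rangle=\eps'\langle g,\beta\Delta\rangle
\ge\eps'\big[\Phi(\beta\Delta)-\Phi(0)\big],
\qquad\text{where }\|\beta\Delta\|\ge br .
\end{equation}

b) Take $a_1=0$ and $a_2=(4\sigma,0)$. Then
$\Phi(z)^q\ge\frac12(\|z\|^q+(4\sigma)^q)$, with equality at $z=0$. In particular,
$\Phi\ge2\sigma$. Since $r\le c_1\eps\le4\sigma$, the number $t=(br/(4\sigma))^q$ is
at most one. Using $1\le q<2$, we get
\[
\Phi(\beta\Delta)-\Phi(0)\ge2\sigma\big(\sqrt{1+t}-1\big)\ge\frac{4\sigma t}5
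\ge\frac{b^2r}5\Big(\frac r{4\sigma}\Big)^{q-1}.
\]
So \eqref{eq:common} is at least $3c_1\eps r\,(r/(4\sigma))^{1/(p-1)}$. This is at
least $3r^2$ exactly when $r$ satisfies the stated bound.

c) Take $a_1=(2\sigma,0)$, so that $\Phi(z)=(4\sigma^2+\|z\|^2)^{1/2}$. We have
$2\sigma\le c_1\eps/2\le br/2$, and thus $\Phi(\beta\Delta)-\Phi(0)\ge br/2$. So
\eqref{eq:common} is at least $\eps br/4=3r^2$. \hfill$\blacksquare$

\subsection{Query Complexity}

We use the following theorem of
\citet[Theorem~3.2 and Corollary~4.4 of the full version]{Rub}; see also
\citet[Section~5]{Attias}. There are absolute constants $\Lambda\ge1$,
$\kappa\in(0,1)$ and $c_0>0$ with the following property for all large $n$. Any
randomized algorithm that, for every $\Lambda$-Lipschitz $S:B\to B$, finds $y$ with
$\|y-S(y)\|\le\kappa$ with probability at least $2/3$ needs $2^{c_0n}$ evaluations of
$S$ in the worst case.

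\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $N\ge2$,
all positive radii and every $\sigma>0$. Consider randomized algorithms that return a
$\delta$-DRNE with probability at least $2/3$ for all games satisfying
Assumptions~\ref{as:reg} and~\ref{as:mult} with $\mu=L=1$ and $\ell=4$.
\begin{enumerate}[label=\alph*)]
\item If $p=1$ and $H=\bar\eps^{\,2}/\delta\ge N/c$, then $2^{cH}$ queries are
necessary, already for $n,m=O(H)$ and $K=O(H^2)$.
\item If $2<p\le\infty$ and $\delta\le c\,\eps^2\min\{1,c\theta\}^{2/(p-2)}$, then
$2^{cn}$ queries are necessary for all large $n$, with at most two samples per agent.
\item For any $p$, if $\theta\ge1/c$ and $\delta\le c\,\eps^2$, then $2^{cn}$ queries
are necessary for all large $n$, with one sample per agent. \hfill$\square$
\end{enumerate}
\end{theorem}

\emph{Proof:} Apply the construction with $Y=B$ and Rubinstein's constants, so that
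$\beta$, $b$ and $c_1$ are absolute. By Proposition~\ref{prop:red}, finding a
$\delta$-DRNE takes $2^{c_0n}$ queries whenever $\delta\le\kappa^2r^2/4$. Take the
largest $r$ allowed by Lemma~\ref{lem:param}.

For a), we have $\kappa^2r^2/4=c_2\bar\eps^{\,2}/n$ with an absolute $c_2>0$. Choose
$n=\lfloor c_2H\rfloor$. If $c$ is small, then $n\ge N$ and $n$ is large enough for
Rubinstein's theorem. Here $m=n+1$ and $K\le2nN\le2n^2$.

For b), use Lemma~\ref{lem:param}b) if $c_1\theta\le4$, and Lemma~\ref{lem:param}c)
otherwise. For c), use Lemma~\ref{lem:param}c). In both parts it suffices that
$c\le\min\{c_0,c_1/4,\kappa^2c_1^2/4\}$. \hfill$\blacksquare$

\begin{remark}
Part a) matches the exponent in Theorem~\ref{thm:scheme} up to logarithmic factors.
Parts b) and c) match the accuracies in Theorem~\ref{thm:gp} up to constants, which
in part b) depend on $p$. The factor $\Gamma$ does not affect these comparisons: the
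hard games have $D=O(r)$ and $U=O(r+\eps)$, so $\Gamma=O(\log(2+\eps/r))$ at
$\delta=\kappa^2r^2/4$.
\end{remark}

\subsection{Hardness of Explicit Quadratic Games}

Query bounds leave open whether a reformulation could exploit explicit formulas for
the costs. The next theorem addresses this.

\begin{theorem}\label{thm:ppad}
Fix $p\in\{1\}\cup(2,\infty]$ and positive rationals $\eps_1,\eps_2,\sigma$.
Computing a $\delta$-DRNE, with $1/\delta$ polynomial in $n$, is PPAD-hard for two
agents with polyhedral decision sets and costs that are quadratic polynomials in
$(x,\xi_i)$. This holds under Assumptions~\ref{as:reg} and~\ref{as:mult} with
$\mu=L=1$ and $\ell=4$. \hfill$\square$
\end{theorem}

\emph{Proof:} Finding a $(1/k)$-approximate Nash equilibrium of a $k\times k$
bimatrix game $(A_1,A_2)$ with entries in $[0,1]$ is PPAD-hard \citep{CDT}. By
duplicating actions, we may assume that $n=2k$ is a large perfect square. Let
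$\Sigma\subset\R^n$ be the product of the two probability simplices, and put
\[
A=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix},\quad Y=\frac{\Sigma}{2\sqrt n},\quad
S(y)=y+Ay,\quad\Lambda=1+n,\quad\kappa=\frac1{6n^2}.
\]
Then $S$ maps $Y$ into $B$ and is $\Lambda$-Lipschitz. Suppose that $y$ solves
\eqref{eq:fp}. Let $\pi=2\sqrt n\,y$ and $\pi^+=P_\Sigma(\pi+A\pi)$, so that
$\|\pi-\pi^+\|\le2\sqrt n\,\kappa$. For every $\pi'\in\Sigma$, the projection
inequality gives
\[
\langle A\pi,\pi'-\pi\rangle
\le\langle\pi^+-\pi,\pi'-\pi^+\rangle+\langle A\pi,\pi^+-\pi\rangle
\le(2+\sqrt n)\|\pi-\pi^+\|\le\frac1n .
\]
Thus $\pi$ is a $(1/k)$-approximate Nash equilibrium.

Now apply Proposition~\ref{prop:red} with $N=2$ and $J_1=I$, using
Lemma~\ref{lem:param}a) or b). The condition $c_1\theta\le4$ holds for large $n$.
Since $p$, the radii and $\sigma$ are fixed, $r$ and $\gamma$ can be taken to be
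reciprocals of integers polynomial in $n$. Since $S$ is linear, the costs
\eqref{eq:hard} are quadratic. All coefficients and samples are rationals of
polynomial size, and $\delta=\kappa^2r^2/4$ is inverse polynomial.
\hfill$\blacksquare$

\section{Conclusion}

The order of the Wasserstein ball decides whether a strongly monotone game stays easy
when its agents become distributionally robust. For small radii and nondegenerate
costs, a number of queries polynomial in the dimension, the sample size and
$1/\delta$ suffices exactly when $1<p\le2$. Order one admits an approximation scheme
whose exponential dependence on $1/\delta$ cannot be removed. Orders above two have
an accuracy floor, which gradient play attains up to constants.

The lower bounds are worst-case over costs and data, so they are consistent with fast
convergence on particular instances. Algorithm~\ref{alg:scheme} is centralized and
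serves to identify the complexity; we do not propose it as a practical method. For
$p\le2$, we have located the value of $\theta$ at which approximation becomes
impossible only up to an absolute constant. Its exact value remains open, as does the
classification for costs that are not concave in the uncertainty.

\end{document}
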